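# On Characterizations of Proper Efficiency for Nonconvex Vector Optimization with Separable Cones and in Function Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many criteria, Huang and Yang characterized proper efficiency without convexity by the stability, or the exact penalization, of one linearly weighted scalar program. We extend their theorem to normed objective spaces. Proper efficiency is taken in Benson's sense, and the weighted sum becomes a continuous, sublinear, strictly increasing function that depends on the problem and the solution. The extension holds for every separable closed convex pointed cone, and for the positive cone of every normed function space over a σ-finite measure. It needs no compact base, weak closedness or separation assumption. In particular, Benson's and Henig's proper efficiency coincide for these cones, although they can differ for others. We also determine when linear weights can be kept. In a Banach lattice, a suitable weight always exists if and only if the lattice is atomic with at most countably many normalized atoms. For a separable normal cone in a Banach space, every strictly positive weight works if and only if the cone has a compact base.

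**Key words:** Vector optimization, Properly efficient solution, Stability, Exact penalty function, Banach lattice, Discrete time optimal control

## 1. Introduction

Let $Y$ be a real normed space and $K\ne\{0\}$ a closed convex pointed cone in $Y$. Write $y\le z$ when $z-y\in K$, and put $K_0=K\setminus\{0\}$. We study the vector optimization problem

$$\text{(VOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X,$$

where $X$ is any nonempty set and $f:X\to Y$ is any map. For a given $x^*\in X$, put

$$\Delta(x)=f(x)-f(x^*),\qquad C=\operatorname{cl}\{t(\Delta(x)+v):t\ge0,\ x\in X,\ v\in K\}.$$

DEFINITION 1.1. The point $x^*$ is *efficient* if $\Delta(X)\cap(-K)=\{0\}$. We write $E$ for the set of efficient points.

DEFINITION 1.2. The point $x^*$ is *properly efficient* (Benson [2]) if $C\cap(-K)=\{0\}$. It is *Henig properly efficient* [15] if there is a convex cone $K'\ne Y$ with $K_0\subset\operatorname{int}K'$ and $\Delta(X)\cap(-K')=\{0\}$.

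REMARK 1.1. Writing out the closure shows that $x^*$ is properly efficient if and only if, for each $v\in K_0$, there is a number $M(v)$ such that

$$x\in X,\quad t>0,\quad u\in Y,\quad f(x)+tv\le f(x^*)+u\quad\Longrightarrow\quad t\le M(v)\|u\|.$$

Thus every direction of gain has a bounded trade-off. For $K=R^l_+$ this is Geoffrion's proper efficiency [12], as was shown in [2].

For convex problems with $K=R^l_+$, Benson and Morin [3] characterized proper efficiency by the stability of $l$ scalar programs. Huang and Yang [16, Theorems 3.1 and 3.2] removed convexity and needed just one program. They proved that, for any $\lambda\in\operatorname{int}R^l_+$, a point $x^*\in E$ is properly efficient if and only if

$$\min\{\lambda^Tf(x):x\in X,\ f(x)\le f(x^*)\}$$

is stable, and if and only if this program has an exact penalty function.

Their theorem rests on the fact that finitely many trade-off bounds can be replaced by one. In infinite dimensions this is no longer true. The nonconvex results known to us that obtain a convex scalarizing function, or a convex dilating cone, from Benson's or Borwein's [4] notion make an extra assumption. One option is a compact base of $K$, or a weakly compact base together with weak closedness of a cone generated by the problem; see Jahn [17], Dauer and Gallagher [7], Dauer and Saleh [8] and Guerraggio et al. [14]. The other is a separation property for that cone and $K$; see Kasimbeyli [18] and García-Castaño et al. [11]. The positive cones of $\ell^p$, $L^p[0,1]$ and $C[0,1]$ have no weakly compact base.

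Other authors build uniformity into the notion of solution, as in Borwein and Zhuang [5], Zheng [22] and Ginchev et al. [13]. For infinitely many real criteria, Engau [9] allowed Geoffrion's bound to depend on the criterion and obtained augmented Tchebycheff characterizations.

In this paper we assume nothing about $X$ and $f$, and we ask only that the cone satisfy one of two conditions.

**(H1)** There is a separable set $S\subset K_0$ such that every $v\in K_0$ satisfies $v\ge s$ for some $s\in S$.

**(H2)** $Y$ is a normed function space over a σ-finite measure, and $K$ consists of its nonnegative elements. That is, $Y$ is a space of classes of measurable real functions such that, if $z\in Y$, $y$ is measurable and $|y|\le|z|$ a.e., then $y\in Y$ and $\|y\|\le\|z\|$.

Condition (H1) holds for every separable cone. It also holds for $\ell^\infty_+$, and for the positive operators on a separable Hilbert space, where $S$ consists of the positive operators of rank one. Condition (H2) covers $L^p(\mu)$ for $1\le p\le\infty$ and σ-finite $\mu$, separable or not.

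Under either condition, Theorem 3.1 shows that proper efficiency is equivalent to the stability, and to the exact penalization, of one scalar program with a sublinear scalarizing function. It is then also equivalent to Henig proper efficiency. To our knowledge these equivalences are new even for $L^2[0,1]$. Section 4 shows that the countability in (H1) and (H2) cannot simply be omitted. It also determines when the scalarizing function can be linear, and recovers the theorem of [16]. Section 5 gives a multiplier rule for a control problem with infinitely many criteria.

We borrow the device of adding countably many local pieces with weights $2^{-n}$ from the separation theory of convex cones; see Klee [19]. The new point is that this device works for the nonconvex cone $C$, because the inclusion $C+K\subset C$ can take the place of convexity.

## 2. Stability and exact penalization of the scalar program

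Put

$$\rho(y)=\operatorname{dist}(y,-K)=\inf\{\|u\|:y\le u\}.$$

This function is sublinear, increasing and 1-Lipschitz, and it vanishes exactly on $-K$. For $K=R^l_+$ with the maximum norm, $\rho(y)=\max\{y_1,\dots,y_l,0\}$.

Let $\Phi$ be the set of continuous sublinear functions $\varphi:Y\to R$ such that $\varphi(-v)<0$ for all $v\in K_0$. Such a function is strictly increasing, since $\varphi(y-v)\le\varphi(y)+\varphi(-v)$. We denote its Lipschitz constant by $\|\varphi\|$. The linear members of $\Phi$ are the strictly positive continuous functionals, and they form the set $K^\#$.

For $x^*\in E$ and $\varphi\in\Phi$, we use the scalar program

$$(P_\varphi)\qquad \min\ \varphi(\Delta(x))\quad\text{s.t.}\quad x\in X,\ \ f(x)\le f(x^*).$$

The point $x^*$ solves it, with value $0$. For $u\in Y$, let

$$\gamma(u)=\inf\{\varphi(\Delta(x)):x\in X,\ \Delta(x)\le u\}.$$

DEFINITION 2.1. The program $(P_\varphi)$ is *stable* if there is $M>0$ with $\gamma(u)\ge-M\|u\|$ for all $u\in Y$. It has an *exact penalty function* if, for some $r>0$, the point $x^*$ minimizes $\varphi(\Delta(x))+r\rho(\Delta(x))$ on $X$.

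For $K=R^l_+$ and linear $\varphi$, these are the notions of [16]. Our main tool is the function

$$d(y)=\operatorname{dist}(-y,C),\qquad y\in Y.$$

LEMMA 2.1. *The function $d$ is positively homogeneous, 1-Lipschitz and increasing, and $d(-\Delta(x))=0$ for all $x\in X$. The point $x^*$ is properly efficient if and only if $d>0$ on $K_0$.*

*Proof.* The set $C$ is a closed cone with $\Delta(X)\subset C$ and $C+K\subset C$. If $y\le z$ and $c\in C$, then $c+z-y\in C$, so $d(y)\le\|z+c\|$. Hence $d(y)\le d(z)$. The other statements are immediate. □

LEMMA 2.2. *Let $x^*\in E$ and $\varphi\in\Phi$. The following are equivalent, and they imply that $x^*$ is properly efficient.*

(a) *$(P_\varphi)$ is stable.*

(b) *$(P_\varphi)$ has an exact penalty function.*

(c) *There is $M>0$ such that $-\varphi(-v)\le Md(v)$ for all $v\in K$.*

*Proof.* Statement (a) says that $\varphi(\Delta(x))+M\|u\|\ge0$ whenever $\Delta(x)\le u$. Taking the infimum over $u$ shows that it is equivalent to (b).

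Assume (b). The function $\psi=\varphi+r\rho$ is increasing, positively homogeneous and Lipschitz. It is nonnegative on $\Delta(X)$, and hence on $C$. For $v\in K$ we obtain

$$-\varphi(-v)=-\psi(-v)\le(\|\varphi\|+r)\,d(v),$$

which is (c).

Assume (c), and let $y=\Delta(x)$ and $v\in K$. Since $d(v)\le\|y+v\|$,

$$\varphi(y)\ge\varphi(-v)-\|\varphi\|\,\|y+v\|\ge-(M+\|\varphi\|)\,\|y+v\|.$$

Optimizing over $v$ gives (b). Finally, (c) forces $d>0$ on $K_0$. □

REMARK 2.1. The equivalence of (a) and (b) is of a well-known kind; see Burke [6], [16, Lemma 2.1] and, for a recent general form, [10]. The difficulty lies in finding a $\varphi$ that satisfies (c).

## 3. Characterizations of proper efficiency

DEFINITION 3.1. A finite or countable family $Q_1,Q_2,\dots$ of nonempty convex subsets of $K$ is *adapted to $x^*$* if

(a) $\delta_n:=\inf_{Q_n}d>0$ for every $n$, and

(b) for every $v\in K_0$ there are $n$, $q\in Q_n$ and $t>0$ with $v\ge tq$.

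LEMMA 3.1. *If a family adapted to $x^*$ exists, then some $\varphi\in\Phi$ satisfies $\varphi(\Delta(x))\ge0$ for all $x\in X$.*

*Proof.* Define

$$\varphi(y)=\inf\Big\{\rho\Big(y+\sum_nt_nq_n\Big)-\sum_n2^{-n}\delta_nt_n\Big\},\tag{1}$$

where the infimum runs over all $q_n\in Q_n$ and all $t_n\ge0$, only finitely many of which are nonzero.

Put $w=\sum_nt_nq_n$. For each $n$ we have $w\ge t_nq_n$, so $d(w)\ge\delta_nt_n$. Therefore

$$\sum_n2^{-n}\delta_nt_n\le d(w).$$

If $y+w\le u$, then $d(w)\le d(-y+u)\le d(-y)+\|u\|$. Hence $d(w)\le d(-y)+\rho(y+w)$. These two estimates give the lower bound in

$$-d(-y)\le\varphi(y)\le\rho(y),\tag{2}$$

and the choice $t_n=0$ gives the upper bound. In particular, $|\varphi(y)|\le\|y\|$.

The function $\varphi$ is positively homogeneous. It is subadditive because $\rho$ is subadditive and, by convexity, $t_nq_n+t_n'q_n'\in(t_n+t_n')Q_n$. Thus $\varphi$ is sublinear and continuous.

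Let $v\in K_0$, and take $n,q,t$ from Definition 3.1(b). Since $\rho(-v+tq)=0$, formula (1) gives $\varphi(-v)\le-2^{-n}\delta_nt<0$. So $\varphi\in\Phi$. By (2), $\varphi(\Delta(x))\ge-d(-\Delta(x))=0$. □

LEMMA 3.2. *If (H1) holds and $x^*$ is properly efficient, then a family adapted to $x^*$ exists.*

*Proof.* For $s\in S$, let $U_s$ be the open ball with centre $s$ and radius $d(s)/2>0$. The set $U_s\cap K$ is convex, and $d\ge d(s)/2$ on it. As $S$ is a separable metric space, countably many of these sets cover $S$. They form an adapted family. □

Without separability this covering argument is not available. For function spaces we use averaging instead.

LEMMA 3.3. *If (H2) holds and $x^*$ is properly efficient, then a family adapted to $x^*$ exists.*

*Proof.* Take a probability measure $P$ with the same null sets as the given measure. Let $\mathcal A$ consist of the measurable sets $A$ with $P(A)>0$ and $1_A\in Y$. For $m\ge1$, let $\mathcal A_m$ consist of those $A\in\mathcal A$ for which

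$$1_B\in Y,\quad P(A\setminus B)\le1/m\quad\Longrightarrow\quad d(1_B)\ge1/m.\tag{3}$$

We first show that $\mathcal A=\bigcup_m\mathcal A_m$. Suppose that $A\in\mathcal A$ lies in no $\mathcal A_m$. For $j\ge1$, choose an integer $m_j\ge2^{j+1}/P(A)$ and a set $B_j$ with

$$1_{B_j}\in Y,\qquad P(A\setminus B_j)\le1/m_j,\qquad d(1_{B_j})<1/m_j.$$

The set $A'=A\cap\bigcap_jB_j$ satisfies $P(A')\ge P(A)/2$, so $1_{A'}\in K_0$. But $d(1_{A'})\le d(1_{B_j})\to0$, contrary to Lemma 2.1.

Now put $Q_m=\operatorname{conv}\{1_A:A\in\mathcal A_m\}$, omitting the empty sets. Let $q=\sum_it_i1_{A_i}$ be a convex combination with $A_i\in\mathcal A_m$, and let $B=\{q>1/m\}$. Then $1_B\le mq$, so $1_B\in Y$. Moreover,

$$\sum_it_iP(A_i\setminus B)=\int_{\{q\le1/m\}}q\,dP\le1/m.$$

Hence $P(A_i\setminus B)\le1/m$ for some $i$. By (3), $d(q)\ge d(1_B)/m\ge1/m^2$. This is condition (a) of Definition 3.1.

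Every $v\in K_0$ satisfies $v\ge\varepsilon1_{\{v>\varepsilon\}}$, and $\{v>\varepsilon\}\in\mathcal A$ for small $\varepsilon>0$. This gives condition (b). □

THEOREM 3.1. *Assume (H1) or (H2), and let $x^*\in E$. The following are equivalent.*

(i) *$x^*$ is properly efficient.*

(ii) *$(P_\varphi)$ is stable for some $\varphi\in\Phi$.*

(iii) *$(P_\varphi)$ has an exact penalty function for some $\varphi\in\Phi$.*

(iv) *$x^*$ minimizes $\varphi(\Delta(x))$ on $X$ for some $\varphi\in\Phi$.*

(v) *$x^*$ is Henig properly efficient.*

*Even without (H1) and (H2), statements (ii)–(v) are equivalent and imply (i).*

*Proof.* Lemma 2.2 gives (ii)⇔(iii)⇒(i). Since $\rho\ge0$ and $\rho(0)=0$, (iv) implies (iii). Conversely, (iii) implies (iv) because $\varphi+r\rho\in\Phi$.

If (iv) holds, take $K'=\{0\}\cup\{y:\varphi(-y)<0\}$. This convex cone contains $K_0$ in its interior, and $\Delta(X)\cap(-K')=\{0\}$. It is not all of $Y$, since $\varphi(v)\ge-\varphi(-v)>0$ for $v\in K_0$. Thus (v) holds.

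If (v) holds, fix $e\in K_0$ and take the Gerstewitz function $\varphi(y)=\inf\{t:te-y\in K'\}$. As $e\in\operatorname{int}K'$ and $K'\ne Y$, this function is finite, continuous and sublinear, and it is negative exactly on $-\operatorname{int}K'$. Hence $\varphi\in\Phi$ and $\varphi\ge0$ on $\Delta(X)$. Thus (iv) holds.

Finally, under (H1) or (H2), Lemmas 3.1–3.3 give (i)⇒(iv). □

REMARK 3.1. If $f(X)$ is bounded, the theorem also characterizes Borwein's proper efficiency [4], in which $C$ is replaced by the contingent cone of $\Delta(X)+K$ at $0$. That cone lies in $C$. Conversely, let $v\in K_0$ and $-v\in C$. Then

$$\Delta(x_j)+t_jv\le u_j,\qquad t_j>0,\qquad \|u_j\|/t_j\to0$$

for suitable sequences. The inequality $t_j\rho(v)\le\|u_j\|+\sup_X\|\Delta\|$ shows that $(t_j)$ is bounded, so $u_j\to0$. Put $t_j'=\min\{t_j,\|u_j\|^{1/2}+1/j\}$. Then $t_j'\to0$, $u_j-t_j'v\in\Delta(X)+K$ and $(u_j-t_j'v)/t_j'\to-v$. So $-v$ lies in the contingent cone.

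## 4. Characterizations by linear weights

The theorem of [16] suggests two stronger properties that an ordered space may have.

**(L)** For every (VOP) with values in $Y$ and every properly efficient $x^*$, the program $(P_\lambda)$ is stable for *some* $\lambda\in K^\#$.

**(L′)** For every (VOP) with values in $Y$ and every properly efficient $x^*$, the program $(P_\lambda)$ is stable for *every* $\lambda\in K^\#$.

By Lemma 2.2, stability can be replaced here by exact penalization, and stability always implies proper efficiency.

DEFINITION 4.1. For a nonempty set $D\subset K$, put

$$D^\downarrow=\operatorname{cl}(D-K)=\{y:\inf_{w\in D}\rho(y-w)=0\}.$$

We call $D$ *thin* if $D^\downarrow$ contains no ray $\{tv:t\ge0\}$ with $v\in K_0$.

LEMMA 4.1. *For every thin set $D$ there is a problem with a properly efficient solution such that, whenever $\varphi\in\Phi$ and $(P_\varphi)$ is stable, the function $w\mapsto-\varphi(-w)$ is bounded on $D$.*

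*Proof.* Choose $z\in K_0\setminus D^\downarrow$. Let $X=\{0\}\cup(z-D)$, $f(x)=x$ and $x^*=0$. Suppose that $-v\in C$ for some $v\in K_0$. Then there are $t_j\ge0$ and $w_j\in D$ with

$$\rho(v+t_jz-t_jw_j)\to0.$$

If a subsequence of $(t_j)$ is bounded away from zero, division by $t_j$ gives $\rho(z-w_j)\to0$ along it. Then $z\in D^\downarrow$, which is false. So $t_j\to0$. For fixed $t\ge0$ and large $j$ we have $tt_j\le1$, and hence

$$\rho(tv-w_j)\le t\,\rho(v+t_jz-t_jw_j)\to0.$$

This contradicts thinness. Thus $x^*$ is properly efficient.

For $w\in D$ we have $z-w\in C$, so $d(w)\le\|z\|$. The conclusion follows from Lemma 2.2(c). □

LEMMA 4.2. *If $D=\{w_1,w_2,\dots\}\subset K$ is not thin, then $\liminf_{j\to\infty}\rho(v-w_j)=0$ for some $v\in K_0$.*

*Proof.* Let the ray through $v\in K_0$ lie in $D^\downarrow$, and fix $m$. For large $t\ge1$ and all $j\le m$,

$$\rho(tv-w_j)\ge t\rho(v)-\|w_j\|\ge1.$$

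Hence $\inf_{j>m}\rho(v-w_j)\le\inf_{j>m}\rho(tv-w_j)=0$. □

Let $K^*$ be the cone of positive continuous functionals. The cone $K$ is *normal* if, for some constant $c$, the relation $0\le y\le z$ implies $\|y\|\le c\|z\|$. In that case $Y^*=K^*-K^*$ by Krein's theorem [1].

THEOREM 4.1. *Assume (H1).*

(a) *Property (L) holds if and only if the convex hull of every thin set is thin.*

(b) *If $K$ has a compact base, then (L′) holds. Conversely, if $Y$ is a Banach space, $K$ is normal and (L′) holds, then $K$ has a compact base.*

*Proof.* (a) 'Necessity.' Let $D$ be thin. By (L) and Lemma 4.1, some $\lambda\in K^\#$ is bounded on $D$. It is then bounded above on $(\operatorname{conv}D)^\downarrow$, so $\operatorname{conv}D$ is thin.

'Sufficiency.' Let $x^*$ be properly efficient, and put $D=\{v\in K:d(v)\le1\}$. Since $d\le1$ on $D^\downarrow$, the set $D$ is thin, and so is its convex hull.

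For $s\in S$, strictly separate a suitable positive multiple of $s$ from the closed convex set $(\operatorname{conv}D)^\downarrow$, which contains $-K$. This yields $\lambda_s\in K^*$ that is bounded on $D$ and satisfies $\lambda_s(s)>0$. After scaling, $\|\lambda_s\|\le1$ and $\lambda_s\le d$ on $K$.

Countably many of the open sets $\{\lambda_s>0\}$ cover $S$. Let $\lambda_1,\lambda_2,\dots$ be the corresponding functionals. Then $\lambda=\sum_n2^{-n}\lambda_n$ belongs to $K^\#$ and satisfies $\lambda\le d$ on $K$. Lemma 2.2 applies.

(b) Let $x^*$ be properly efficient and $\lambda\in K^\#$. On a compact base, $d$ has a positive minimum and $\lambda$ is bounded. This gives condition (c) of Lemma 2.2.

For the converse, Theorem 3.1 applied to a one-point problem gives some $\varphi\in\Phi$. Any linear minorant of $\varphi$ belongs to $K^\#$. Fix $\lambda\in K^\#$, and put $B=\{v\in K:\lambda(v)=1\}$.

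By (L′) and Lemma 4.1, every member of $K^\#$ is bounded on every thin set. The set $B$ is thin, since $\lambda\le1$ on $B^\downarrow$. For $\mu\in K^*$ we have $\lambda+\mu\in K^\#$, so $\mu$ is bounded on $B$. Krein's theorem and the uniform boundedness principle now show that $B$ is bounded.

Choose finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ with $S\subset\operatorname{cl}\bigcup_jF_j$, and put

$$\theta_j=\sup_{v\in B}\operatorname{dist}(v,F_j).$$

If $\theta_j\to0$, then the closed set $B$ is totally bounded, and hence compact. Suppose instead that $\theta_j\downarrow\theta>0$. Choose $v_j\in B$ with $\operatorname{dist}(v_j,F_j)\ge\theta_j-j^{-2}$.

The functional $\lambda$ is unbounded on $\{jv_j:j\ge1\}$, so this set is not thin. By Lemma 4.2 and (H1), there is $s\in S$ such that, along a subsequence,

$$jv_j=s+k_j+y_j,\qquad k_j\in K,\quad y_j\to0.$$

Since $\operatorname{dist}(k_j,F_j)\le\theta_j\lambda(k_j)$, we get

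$$j\theta_j-\frac1j\le\operatorname{dist}(s,F_j)+\theta_j\big(j-\lambda(s)-\lambda(y_j)\big)+\|y_j\|.$$

Cancelling $j\theta_j$ and passing to the limit gives $\theta\lambda(s)\le0$, a contradiction. □

REMARK 4.1. The cone $R^l_+$ has a compact base. So Theorem 4.1(b) and Lemma 2.2 contain Theorems 3.1 and 3.2 of [16]. That a compact base suffices is a standard compactness argument; the contribution of (b) is the converse.

For Banach lattices, (L) has an explicit description. An *atom* is an element $e\in K_0$ such that every $v$ with $0\le v\le e$ is a multiple of $e$. We use three standard facts about a Banach lattice [21].

1. Distinct atoms of norm one are disjoint. Each such atom $e$ has a positive functional $e^*$ of norm one with $e^*(e)=1$ and $e^*(v)e\le v$ for all $v\in K$.
2. If the lattice is infinite-dimensional, then $K_0$ contains an infinite disjoint sequence.
3. The ideal generated by $u\in K_0$ is lattice isomorphic to $C(T)$ for a compact Hausdorff space $T$, with $u$ corresponding to $1$ (Kakutani's theorem).

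In a Banach lattice, $\rho(y)=\|y^+\|$. Also,

$$(v-a-b)^+=(v-a)^+\qquad\text{for }v,a,b\in K\text{ with }v\wedge b=0.\tag{4}$$

Indeed, the left side equals $((v-a)^+-b)^+$, and $(v-a)^+$ is disjoint from $b$.

THEOREM 4.2. *Let $Y$ be a Banach lattice with positive cone $K$.*

(a) *If $K_0$ contains an uncountable disjoint family, then some problem has a properly efficient solution for which (ii)–(v) of Theorem 3.1 all fail.*

(b) *There is a single $\varphi\in\Phi$ that makes $(P_\varphi)$ stable at every properly efficient solution of every problem if and only if $\dim Y<\infty$.*

(c) *Property (L) holds if and only if every element of $K_0$ dominates an atom and there are at most countably many atoms of norm one.*

*Proof.* Let $(e_\alpha)$ be a disjoint family in $K_0$, and let $D$ be the set of finite sums of distinct members. We claim that $D$ is thin. Take $v\in K_0$. If $v$ is disjoint from every $e_\alpha$, then (4) gives $\rho(v-w)=\|v\|$ for all $w\in D$. Otherwise $v'=v\wedge e_\alpha\ne0$ for some $\alpha$. By (4), for all $w\in D$ and $t>0$,

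$$\rho(tv-w)\ge\rho(tv'-w)\ge\rho(tv'-e_\alpha)\ge t\|v'\|-\|e_\alpha\|.$$

In both cases some positive multiple of $v$ lies outside $D^\downarrow$. This proves the claim.

(a) For any $\varphi\in\Phi$, the function $c(w)=-\varphi(-w)$ is superadditive and positive on $K_0$. If the family is uncountable, then for some $m$ infinitely many $e_\alpha$ satisfy $c(e_\alpha)\ge1/m$. So $c$ is unbounded on $D$. For the problem of Lemma 4.1, statement (ii) of Theorem 3.1 therefore fails, and (iii)–(v) fail with it.

(b) If $\dim Y<\infty$, use Theorem 4.1(b). Otherwise, given $\varphi$, scale a disjoint sequence so that $-\varphi(-e_n)\ge n$. Then apply the claim and Lemma 4.1.

(c) 'Sufficiency.' Let $e_1,e_2,\dots$ be the atoms of norm one, and let $x^*$ be properly efficient. Put

$$\lambda=\sum_n2^{-n}d(e_n)\,e_n^*.$$

The series converges because $d(e_n)\le1$, and $\lambda\in K^\#$. For $v\in K$ we have $d(v)\ge e_n^*(v)d(e_n)$ for every $n$, so $\lambda(v)\le d(v)$. Lemma 2.2 applies.

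'Necessity.' Assume (L). By (a), there are at most countably many atoms of norm one. Applying (L) to a one-point problem gives some $\lambda_0\in K^\#$.

Suppose that $u\in K_0$ dominates no atom, and identify the ideal generated by $u$ with $C(T)$. Then $T$ has no isolated point, since the indicator of such a point would be an atom below $u$. The functional $\lambda_0$ gives a finite Radon measure $\nu$ on $T$ that is positive on nonempty open sets.

We first construct a continuous map $g:T\to H=[0,1]^{\mathbb N}$ that is constant on no nonempty open set. Every nonempty open set contains arbitrarily many disjoint nonempty open sets, and hence nonempty cozero sets of arbitrarily small measure. For each $n$, take a maximal disjoint family $\mathcal U_n$ of nonempty cozero sets of measure less than $1/n$. It is countable and its union is dense. Write the members of all these families as $\{g_m>0\}$, with $g_m:T\to[0,1]$ continuous, and put $g=(g_m)$. If $g$ were constant on a nonempty open set $V$, then for each $n$ the set $V$ would meet a member of $\mathcal U_n$, and so lie inside it. This would give $\nu(V)=0$, which is impossible.

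Fix a metric $\sigma\le1$ for the compact space $H$. For each $n$, take a continuous partition of unity $h_{n,1},\dots,h_{n,N_n}$ on $H$ whose supports are nonempty and have diameter at most $1/n$. Put

$$D=\{nN_n\,(h_{n,i}\circ g):n\ge1,\ 1\le i\le N_n\}.$$

Then $nu\in\operatorname{conv}D$ for every $n$, so no $\lambda\in K^\#$ is bounded on $D$. By (L) and Lemma 4.1, $D$ is not thin.

Lemma 4.2 now gives $v\in K_0$ and elements $w_j=n_jN_{n_j}(h_{n_j,i_j}\circ g)$ with $n_j\to\infty$ and $\rho(v-w_j)\to0$. After passing to a subsequence, the supports of $h_{n_j,i_j}$ shrink to a point $\xi\in H$. By (4),

$$0\le v'\le v\ \text{ and }\ v'\wedge w_j=0\text{ for all large }j\quad\Longrightarrow\quad v'=0,\tag{5}$$

because then $\|v'\|=\rho(v'-w_j)\le\rho(v-w_j)$.

All $w_j$ lie in the ideal generated by $u$, so (5) shows that $v\wedge u\ne0$. Since $g$ is not constant on the open set $\{v\wedge u>0\}$, this set contains a point $\tau$ with $\eta:=\sigma(g(\tau),\xi)/2>0$. The function

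$$v'=(v\wedge u)\cdot\big(\sigma(g(\cdot),\xi)-\eta\big)^+\in C(T)$$

is nonzero, satisfies $0\le v'\le v$, and is disjoint from $w_j$ for large $j$. This contradicts (5). □

REMARK 4.2. Part (a) applies to $\ell^1(\Gamma)$ for uncountable $\Gamma$, although its cone has a bounded base. So neither the separability in (H1) nor the σ-finiteness in (H2) can be dropped from Theorem 3.1.

By (c), linear weights suffice in $c_0$ and in $\ell^p$, $1\le p\le\infty$. For $\ell^\infty$ this is close to Engau's result [9]. They do not suffice in $C[0,1]$ or in any $L^p[0,1]$, and in these spaces the sublinear function of Theorem 3.1 is needed.

EXAMPLE 4.1. Let $Y=L^p[0,1]$ and $I_{n,i}=[(i-1)/n,i/n]$ for $n\ge2$ and $1\le i\le n$. Take the problem whose values are $f(x^*)=0$ and the functions

$$y_{n,i}=n^{-2}-1_{I_{n,i}}.$$

The set $D=\{n^21_{I_{n,i}}\}$ is thin by Lemma 4.2, since the measures of the supports tend to zero. Also $1\notin D^\downarrow$. The proof of Lemma 4.1 with $z=1$ shows that $x^*$ is properly efficient, since positive rescaling of the values does not change $C$.

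Suppose that $\lambda(y_{n,i})+r\rho(y_{n,i})\ge0$ for all $n$ and $i$. Averaging over $i$ and using $\rho(y_{n,i})\le n^{-2}$ gives $(n-1)\lambda(1)\le r$ for every $n$. Hence no $\lambda\in K^\#$ yields an exact penalty function.

## 5. Necessary conditions for a discrete time optimal control problem with infinitely many criteria

We apply Theorem 3.1 to the system

$$x(i+1)=G_i(x(i),u(i),z),\quad i=0,\dots,N-1,\qquad x(0)=x^0(z).$$

States, controls and parameters are finite-dimensional, and the maps $G_i$ and $x^0$ are differentiable. The control-parameter pair $\xi=(u(\cdot),z)$ ranges over a closed set $\mathcal F\subset R^m$, which need not be convex.

There is one criterion for each point of a σ-finite measure space $(\Omega,\mu)$, for example one for each scenario. We assume that the criteria form a Fréchet differentiable map of $(x(\cdot),u(\cdot),z)$ into $L^p(\mu)$, where $1\le p<\infty$ and the order is pointwise. Eliminating the state gives a differentiable map $f:R^m\to L^p(\mu)$. Let $p'$ be the conjugate exponent, and let $N_{\mathcal F}$ denote the limiting normal cone [20].

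THEOREM 5.1. *In this setting, let $\xi^*$ be properly efficient for $f$ on $\mathcal F$. Then there is $\lambda\in L^{p'}(\mu)$, with $\lambda>0$ almost everywhere, such that $J(\xi)=\int_\Omega\lambda f(\xi)\,d\mu$ satisfies*

$$-\nabla J(\xi^*)\in N_{\mathcal F}(\xi^*).$$

*Proof.* Condition (H2) holds, so Theorem 3.1 gives $\varphi\in\Phi$ with $\varphi(f(\xi)-f(\xi^*))\ge0$ on $\mathcal F$. Let $\mathcal T$ be the contingent cone of $\mathcal F$ at $\xi^*$. Since $\varphi$ is Lipschitz and positively homogeneous, the sublinear function $g(h)=\varphi(f'(\xi^*)h)$ is nonnegative on $\mathcal T$.

Thus $0$ minimizes the Lipschitz function $g$ on the closed set $\mathcal T$. By [20, Theorem 8.15], some $\zeta\in\partial g(0)$ satisfies $-\zeta\in N_{\mathcal T}(0)$. By [20, Proposition 6.27], $N_{\mathcal T}(0)\subset N_{\mathcal F}(\xi^*)$.

The Hahn–Banach theorem gives a linear functional $\lambda\le\varphi$ with $\zeta=f'(\xi^*)^*\lambda$. For $v\in K_0$ we have $\lambda(v)\ge-\varphi(-v)>0$. So $\lambda$ is represented by an almost everywhere positive element of $L^{p'}(\mu)$, and $\zeta=\nabla J(\xi^*)$. □

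## 6. Conclusions

For separable cones and for function spaces over σ-finite measures, Benson's proper efficiency of a nonconvex problem is characterized by the stability or the exact penalization of one sublinearly scalarized program. It coincides there with Henig's notion. The scalarizing function depends on the problem and the solution, and in infinite-dimensional Banach lattices this dependence cannot be avoided. Among Banach lattices, it can always be taken linear exactly in the atomic ones with at most countably many normalized atoms.

We have not characterized all cones for which Theorem 3.1 holds. In particular, the theorem does not contain the earlier results for nonseparable cones that assume weak compactness or a separation property.
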